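# NEARLY LIPSCHITZ STABILITY OF NONCONVEX STOCHASTIC PROGRAMS WITH POLYHEDRAL PIECES, ON AVERAGE OVER THE COSTS

Claude

*Autonomous unpublished manuscript*

We consider stochastic programs in $m$ variables whose feasible set is a finite union of polytopes and whose integrand is Lipschitzian in decision and data. As a function of the decision, the integrand is assumed to be polynomial of bounded degree on a bounded number of polyhedra of bounded complexity. We prove that a small change $w$ of the distribution in the $L_1$-Wasserstein metric moves the set of global solutions by $O(w\log^{m-1}(1/w))$, on average over a ball of linear first-stage costs. No convexity, growth condition or density is assumed. The theory covers two-stage mixed-integer linear programs with bounded integer variables and complete continuous recourse. An example shows that the power of the logarithm cannot be smaller than $\lfloor m/2\rfloor$, so the estimate is optimal for $m\le2$.

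**Keywords:** Stochastic programs with recourse, mixed-integer recourse, global minimizers, Wasserstein metrics, maximal function.

## 1. Introduction

A stochastic program is rarely solved for the distribution it is meant to describe. That distribution is estimated, discretized or reduced to a few scenarios, and one wants to know how far the optimal decision moves as a result. Römisch and Schultz [10] showed that optimal values of recourse problems are locally Lipschitzian in Wasserstein metrics. For optimal solutions they obtained the Hölder exponent $1/2$, assuming linear recourse, a random right-hand side and a strongly convex expected recourse function. They also gave an example where this exponent is attained.

Strong convexity fails in their model for every finitely supported distribution, and integer variables destroy convexity altogether. Their example nevertheless suggests a way forward. Its solution is a quantile, and a linear first-stage cost changes the order of that quantile. By the formula in their remark 2.11, the displacement of the solution, integrated over this cost, is a constant multiple of the Wasserstein distance. We show that, up to logarithms, the same estimate holds for a large class of nonconvex programs.

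In section 2 we treat integrands that are continuous and piecewise polynomial on polyhedra, with a uniform bound on the complexity of this description. The feasible set is a finite union of polytopes. For Lipschitzian integrands, theorem 2.2 bounds the mean displacement of the global solutions by a multiple of $W_1\log^{m-1}(1/W_1)$, uniformly over all pairs of nearby distributions. The main step shows that few costs leave the minimizer undecided between the two sides of a hyperplane. It is proved by slicing and induction on the dimension. Under moment bounds, we apply the theorem to linear and quadratic recourse and to mixed-integer linear recourse whose continuous part is complete.

In section 3 we construct piecewise affine programs for which the mean displacement is at least of order $W_1\log^{\lfloor m/2\rfloor}(1/W_1)$. Thus a true Lipschitz estimate is false from dimension two on, and the best power of the logarithm grows linearly with $m$. We do not determine that power for $m\ge3$. Nor do we treat curved pieces, discontinuous integrands or probabilistic constraints.

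We close with comments on earlier work. Conditions for strong convexity are studied in [4,14]. Under quadratic growth, Lipschitz estimates for solutions hold in metrics that compare subgradients [11,16], and these are not controlled linearly by $W_1$. For convex programs, sets of $\varepsilon$-solutions are Lipschitz stable with a constant that deteriorates as $\varepsilon\to0$ [13]. For mixed-integer programs, the results known to us concern optimal values, or estimate solutions through a growth function of the unperturbed problem [9,12,15]. Problem-dependent transport costs, of which we use a simple instance, are applied to optimal values in [8].

Averaging over linear costs is also an established idea. The gradient estimate of Chazal, Cohen-Steiner and Mérigot [3], applied to the optimal value as a function of the cost, gives the mean exponent $1/2$ without any structure. The analysis of perturbed leaders in online learning [1,7,18] gives a linear mean estimate when the change of the objective has a small Lipschitz constant. That argument rests on monotonicity of the minimizer in the cost, which we use as well. It does not give a Wasserstein estimate here, because shifting a kink by $w$ changes the objective by a function of size $O(w)$ whose Lipschitz constant need not be small.

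## 2. Wasserstein metrics and average stability of global solutions

We write $\|\cdot\|$ for the Euclidean norm, and
$$\operatorname{osc}(G;E)=\sup\{\|G(x)-G(x')\|:x,x'\in E\}.$$
The letter $K$ denotes constants that may change from line to line.

Fix $\delta\in(0,1/2]$. A *ramp* on $\mathbb R^k$ is a function $r=\min\{1,\max\{0,\ell\}\}$, where $\ell$ is affine and $\|\nabla\ell\|\le\delta^{-2}$. A mapping $G$ on $\mathbb R^k$ has *ramp variation at most $M$* if there is a measure $\mathfrak m$ on the ramps, of total mass at most $M$, such that
$$\|G(x)-G(x')\|\le\int|r(x)-r(x')|\,\mathfrak m(dr)\qquad\text{for all }x,x'.$$
Ramp variation is subadditive, and it does not increase under rotations or under restriction to affine subspaces. For every set $E$ we have
$$\operatorname{osc}(G;E)\le\int\operatorname{osc}(r;E)\,\mathfrak m(dr).\tag{2.1}$$

For $F:\mathbb R^k\to\mathbb R$ and $c\in\mathbb R^k$ we consider the almost minimal points in the sense of Ekeland [5]:
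$$E(F,c)=\{x:\ F(x')+c^{\rm T}x'\ge F(x)+c^{\rm T}x-\delta\|x'-x\|\ \text{ for all }x'\}.$$
This set contains the global minimizers of $F+c^{\rm T}\cdot+\,h$ whenever $h$ is Lipschitzian with constant $\delta$.

**PROPOSITION 2.1**

Let $M\ge1$ and $R>0$. Suppose that $F\in C^1(\mathbb R^k)$, that $\|\nabla F\|\le M$, that $\nabla F$ has ramp variation at most $M$, and that
$$F(x)-F(0)\ge(R+1)\|x\|-M\qquad\text{for all }x.$$
Then every ramp $r$ satisfies
$$\int_{\|c\|\le R}\operatorname{osc}(r;E(F,c))\,dc\le K\delta\log^{k-1}(1/\delta),$$
where $K$ depends only on $k$, $M$ and $R$.

*Proof*

For $\|c\|\le R$ the set $E(F,c)$ is nonempty. Testing with $x'=0$ shows that it lies in the ball of radius $2M$. Its graph is closed, so the oscillations used below are upper semicontinuous, hence measurable, in their parameters.

We argue by induction on $k$. Write $x=(y,s)$ and $c=(c',\lambda)$ with $s,\lambda\in\mathbb R$. Constant ramps need no attention. After a rotation we may therefore assume that $r$ depends only on $s$ and increases linearly from $0$ to $1$ on an interval $I$ of length $|I|\ge\delta^2$.

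For $|s|\le2M$, the slice $F_s=F(\cdot,s)$ satisfies the hypotheses in dimension $k-1$, with $M+2M^2$ in place of $M$. For $\|c'\|\le R$, let $g^+(c',s)$ and $g^-(c',s)$ be the maximum and minimum of $\partial_sF(\cdot,s)$ on $E(F_s,c')$. Put $\omega=g^+-g^-$, and set $\omega=0$ for $|s|>2M$. Then $0\le\omega\le2M$. If $k=1$, the slices are points and $\omega=0$. If $k\ge2$, the induction hypothesis and (2.1) give
$$\int_{\|c'\|\le R}\omega(c',s)\,dc'\le K\delta\log^{k-2}(1/\delta)\qquad\text{for every }s.\tag{2.2}$$

Fix $c'$ and suppress it in $g^\pm$ and $\omega$. Let $(y_0,s_0)\in E(F,(c',\lambda))$, where $\|(c',\lambda)\|\le R$, and define
$$V(s)=\min_y\{F(y,s)+c'^{\rm T}y+\delta\|y-y_0\|\}.$$
The minimum is attained, and every minimizer $y(s)$ belongs to $E(F_s,c')$. The function $V$ is Lipschitzian. Up to an additive constant, $F(y(s),\cdot)$ touches $V$ from above at $s$, so $V'(s)=\partial_sF(y(s),s)$ wherever $V$ is differentiable. Hence $g^-\le V'\le g^+$ almost everywhere on $[-2M,2M]$.

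The defining inequality of $E(F,(c',\lambda))$ implies
$$V(s)+\lambda s\ge V(s_0)+\lambda s_0-\delta|s-s_0|\qquad\text{for all }s.$$
Consequently, for $-2M\le a<b\le2M$,
$$\begin{aligned}\lambda+\frac1{b-a}\int_a^bg^+\,ds&\ge-\delta&&\text{if }s_0=a,\\ \lambda+\frac1{b-a}\int_a^bg^-\,ds&\le\delta&&\text{if }s_0=b.\end{aligned}\tag{2.3}$$
The functions $g^\pm$ depend neither on $\lambda$ nor on the chosen point $(y_0,s_0)$.

For $t\in I$, let $S_t$ be the set of those $\lambda$ with $\|(c',\lambda)\|\le R$ for which $E(F,(c',\lambda))$ contains points strictly on both sides of $\{s=t\}$. Take $\lambda_1,\lambda_2\in S_t$. Choose a point at height $a<t$ for $\lambda_1$ and a point at height $b>t$ for $\lambda_2$. By (2.3),
$$\lambda_2-\lambda_1\le2\delta+\frac1{b-a}\int_a^b\omega\,ds\le2\delta+\omega^*(t).$$
Here $\omega^*(t)$ is the supremum of the means of $\omega$ over subintervals of $[-2M,2M]$ containing $t$, and is zero if there are none. Thus $S_t$ has measure at most $2\delta+\omega^*(t)$. Fubini's theorem gives
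$$\int_{\{\lambda:\|(c',\lambda)\|\le R\}}\operatorname{osc}(r;E(F,(c',\lambda)))\,d\lambda=\frac1{|I|}\int_I|S_t|\,dt\le2\delta+\frac1{|I|}\int_I\omega^*\,dt.\tag{2.4}$$
This proves the case $k=1$.

For $k\ge2$, let $I_j$ be concentric with $I$ and of length $3^j|I|$. Let $\bar\omega_j$ be the mean of $\omega$ over $I_j$. An interval that meets $I$ and is not contained in $I_1$ lies in a smallest $I_j$, and its length is then at least $|I_j|/9$. If that length is at most $4M$, then $j\le j_0$ for some $j_0\le K\log(1/\delta)$. Hence, on $I$,
$$\omega^*\le(\omega1_{I_1})^*+9\sum_{j=2}^{j_0}\bar\omega_j.$$
The Hardy–Littlewood inequality [17] states that $|\{h^*>\tau\}|\le K\tau^{-1}\int|h|$. Integrating it over $\delta\le\tau\le2M$ yields
$$\frac1{|I|}\int_I(\omega1_{I_1})^*\,dt\le\delta+K\log(2M/\delta)\,\bar\omega_1.$$
We insert these two estimates into (2.4), integrate over $c'$, and apply (2.2) to each $\bar\omega_j$. This completes the induction. $\square$

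We now introduce the programs. A function on a polyhedron has *complexity $N$* if it is continuous and its domain can be covered by at most $N$ polyhedra, each defined by at most $N$ linear inequalities, on each of which it agrees with a polynomial of degree at most $N$.

Let $B\subset\mathbb R^m$ be a compact box with nonempty interior, and let $Z$ be a measurable space. For a probability measure $\mu$ on $Z$ and a cost vector $c\in\mathbb R^m$, consider
$$\mathbf P(\mu,c)\qquad\min\Big\{g(x)+c^{\rm T}x+\int_Zf(x,z)\,\mu(dz):x\in C\Big\}.$$
Its optimal value is $\phi(\mu,c)$, and its set of global minimizers is $\psi(\mu,c)$. We assume:

1. $C\subset B$ is a nonempty finite union of polytopes.
2. $g:\mathbb R^m\to\mathbb R$ has a locally Lipschitzian gradient.
3. $f:B\times Z\to\mathbb R$ is measurable in $z$, and $f(\cdot,z)$ has complexity $N$ for every $z$.

The pieces in (3) may depend on $z$ in any way. Let $L(z)$ be the Lipschitz constant of $f(\cdot,z)$ on $B$. Let $\mathscr P_L$ consist of the probability measures $\mu$ for which each $f(x,\cdot)$ is integrable and $\int L(z)\,\mu(dz)\le L$. Put
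$$D(\mu,\nu)=\inf_\eta\int\sup_{x\in B}|f(x,z)-f(x,\tilde z)|\,\eta(dz,d\tilde z),$$
where $\eta$ ranges over the measures on $Z\times Z$ with marginals $\mu$ and $\nu$. Finally, let
$$\Theta(w)=w\log^{m-1}(e^m+1/w),\qquad\Theta(0)=0.$$
This function is increasing, and $\Theta(aw)\le a\Theta(w)$ for $a\ge1$. We denote the Hausdorff distance by $d_H$.

**THEOREM 2.2**

Assume (1)–(3), and let $L,R>0$. There is a constant $K$, depending only on $m,N,L,R,B,C$ and $g$, such that
$$\int_{\|c\|\le R}d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le K\,\Theta(D(\mu,\nu))\qquad\text{for all }\mu,\nu\in\mathscr P_L.$$
In particular, let $Z$ be a separable metric space, and let $f$ be Lipschitzian in each variable, uniformly in the other. Then the left-hand side is at most a constant times $\Theta(W_1(\mu,\nu))$, for all $\mu,\nu$ with finite first moments.

*Proof*

Since $C$ is bounded, we may assume $D(\mu,\nu)<1/2$. It suffices to prove the bound $K\delta\log^{m-1}(1/\delta)$ for every $\delta\in(D(\mu,\nu),1/2]$.

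In a first step we pass to smooth unconstrained problems. Choose $\eta$ for which the integral defining $D$ is less than $\delta$. By the law of large numbers, in $\mathbb R$ and in the space of continuous functions on $B$, there are pairs $(z_{0i},z_{1i})$, $i=1,\dots,n$, with the following properties:

- The functions $f_j=n^{-1}\sum_if(\cdot,z_{ji})$, $j=0,1$, are uniformly within $\delta^2$ of the expectations of $f$ under $\mu$ and $\nu$, respectively.
- $n^{-1}\sum_iL(z_{ji})\le L+1$ for $j=0,1$.
- $n^{-1}\sum_i\sup_B|f(\cdot,z_{0i})-f(\cdot,z_{1i})|\le\delta$.

Multiplying $g$ by a smooth cut-off function equal to $1$ on $B$, we may assume that its support lies in a fixed cube. Then $g$ has a global Lipschitz constant $L_g$. Moreover, $\nabla g$ has ramp variation at most $K$, as one sees from the $m$ ramps that rise across the cube in the coordinate directions.

Let $\pi$ be the projection onto $B$, and let $d_C$ be the distance to $C$ in the maximum norm. Put
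$$h_j=f_j\circ\pi+\sqrt m\,(L_g+L+R+3)\,d_C.$$
For $\|c\|\le R+1$, the penalty is exact: the minimum of $g+h_j+c^{\rm T}\cdot$ over $\mathbb R^m$ equals the minimum of $g+f_j+c^{\rm T}\cdot$ over $C$. Also, $g+h_j$ exceeds its value at $0$ by at least $(R+2)\|x\|-K$.

Write $h^\delta(x)$ for the mean of a function $h$ over the ball of radius $\delta^2$ about $x$, and set
$$F_t=g+(1-t)h_0^\delta+th_1^\delta\quad(0\le t\le1),\qquad G=F_1-F_0.$$
The projection $\pi$ is affine on each of $3^m$ polyhedra, and $d_C$ is piecewise affine. Thus $d_C$, the functions $f(\pi(\cdot),z)$ and their pairwise differences have bounded complexity on $\mathbb R^m$. We apply lemma A.1 to each summand separately. It shows that every $F_t$ satisfies the hypotheses of proposition 2.1 with $M\le K$, and that $G$ has ramp variation at most $K\delta$. These constants do not depend on $n$ or $\delta$.

With $v_t(c)=\min_x\{F_t(x)+c^{\rm T}x\}$, we also have
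$$|v_0(c)-\phi(\mu,c)|+|v_1(c)-\phi(\nu,c)|\le K\delta^2\qquad(\|c\|\le R+1).\tag{2.5}$$

In a second step we estimate the dependence of $v=v_1-v_0$ on $c$. The function $t\mapsto v_t(c)$ is Lipschitzian. Wherever it is differentiable, its derivative is the value of $G$ at any minimizer of $F_t+c^{\rm T}\cdot$. Let $e$ be a unit vector and $\|c\|\le R$. The minimizers for the costs $c$ and $c+\delta e$ all belong to $E(F_t,c)$. Therefore
$$|v(c+\delta e)-v(c)|\le\int_0^1\operatorname{osc}(G;E(F_t,c))\,dt.$$
By (2.1) and proposition 2.1,
$$\int_{\|c\|\le R}\frac{|v(c+\delta e)-v(c)|}{\delta}\,dc\le K\delta\log^{m-1}(1/\delta).\tag{2.6}$$
By (2.5), the same bound holds with $\phi(\nu,\cdot)-\phi(\mu,\cdot)$ in place of $v$.

In the last step we recover the solutions. The function $\phi(\mu,\cdot)$ is concave, with Lipschitz constant at most $\max_C\|x\|$. Every point of $\psi(\mu,c)$ is a supergradient at $c$. Hence $\psi(\mu,c)=\{\nabla_c\phi(\mu,c)\}$ for almost every $c$, and likewise for $\nu$. Lemma A.2 allows us to replace the difference quotients by directional derivatives, with an integrated error of at most $K\delta$. Summing over the coordinate vectors $e$ proves the first assertion.

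Under the additional hypotheses, $L(z)$ is bounded and $D$ is at most a constant times $W_1$. This gives the second assertion. $\square$

*Remark 2.3*

By Markov's inequality, outside a set of costs of measure $\varepsilon$ in the ball, the solutions move by at most $K\varepsilon^{-1}\Theta(D(\mu,\nu))$. The exceptional set depends on $\mu$ and $\nu$.

The integral in theorem 2.2 cannot be replaced by an $L_p$-norm with $p>1$. Take $g=0$, $f(x,z)=|x-z|$ and $C=Z=[0,1]$. For almost every $c\in(-1,1)$, the solution $x_\mu(c)$ is the quantile of order $(1-c)/2$. Hence
$$\int_{-1}^1|x_\mu(c)-x_\nu(c)|^p\,dc=2W_p(\mu,\nu)^p.$$
Moving mass $w$ from $0$ to $1$ gives $W_1=w$ and $W_p=w^{1/p}$. For $p=1$, the identity shows that the theorem is optimal in dimension one.

*Remark 2.4*

The bound on the complexity cannot be dropped, even for convex integrands. On $C=[0,1]$, let $g=0$ and $f(x,0)=x^2$. For $z=4^{-k}$, let $f(\cdot,z)$ be the piecewise affine interpolant of $x^2$ with mesh $2^{-k}$. Then $f$ is Lipschitzian in both variables. For the unit masses at $0$ and $z$, the displacement integrated over $-2\le c\le0$ equals $\sqrt z/2$.

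We turn to recourse models. The first-stage set $C$ may be any nonempty intersection of a polytope with integrality constraints. In models with *mixed-integer linear recourse*,
$$f(x,z)=\min\{q^{\rm T}y+\tilde q^{\rm T}\tilde y:\ Wy+\tilde W\tilde y=b-Ax,\ y\ge0,\ \tilde y\in Y\}.\tag{2.7}$$
Here $Y$ is a nonempty finite set, and $W,\tilde W$ are fixed. We assume that the continuous recourse is complete, that is, $W$ maps the nonnegative orthant onto the whole space. This holds, for instance, if every row has slack variables of both signs. The vector $z=(q,\tilde q,A,b)$ ranges over the set where $P(q)=\{u:W^{\rm T}u\le q\}$ is nonempty. The choice $Y=\{0\}$ gives ordinary linear recourse.

In models with *quadratic recourse*, as in [10],
$$f(x,z)=\max\{-y^{\rm T}Hy+(b-Ax)^{\rm T}y:\ Sy\le d,\ y\ge0\}.\tag{2.8}$$
Here $S$ is fixed, and $H$ is fixed, symmetric and positive definite. The vector $z=(A,b,d)$ ranges over the set where the constraints are consistent.

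**COROLLARY 2.5**

Assume (1) and (2), and let $f$ be given by (2.7) or (2.8). For all $\mu,\nu$ with second moments at most $M$,
$$\int_{\|c\|\le R}d_H(\psi(\mu,c),\psi(\nu,c))\,dc\le K\,\Theta(W_2(\mu,\nu)),$$
where $K$ depends only on the model, $M$ and $R$. If $q$ in (2.7) is non-random, then $W_2$ may be replaced by $W_1$, and a bound on the first moments suffices.

*Proof*

For (2.7), duality gives
$$f(x,z)=\min_{\tilde y\in Y}\Big\{\tilde q^{\rm T}\tilde y+\max_{u\in P(q)}u^{\rm T}(b-Ax-\tilde W\tilde y)\Big\}.$$
Completeness implies $P(0)=\{0\}$. By Hoffman's theorem [6], $d_H(P(q),P(q'))\le K\|q-q'\|$ whenever both sets are nonempty. The number of vertices of $P(q)$ is bounded in terms of $W$. Thus $f(\cdot,z)$ is piecewise affine with bounded complexity, and
$$L(z)\le K(1+\|z\|^2),\qquad\sup_{x\in B}|f(x,z)-f(x,\tilde z)|\le K(1+\|z\|+\|\tilde z\|)\|z-\tilde z\|.\tag{2.9}$$

For (2.8), the unique maximizer is a continuous function of $(b-Ax,d)$ that is linear on each of finitely many polyhedral cones [2]. The value is a quadratic form on each cone. Hence the complexity is bounded and (2.9) holds again.

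In both cases the Cauchy–Schwarz inequality gives $D\le KW_2$, and theorem 2.2 applies. For fixed $q$ in (2.7), the bounds in (2.9) improve to $K\|z\|$ and $K\|z-\tilde z\|$. $\square$

For successive discretizations, the average estimate yields a rate at almost every individual cost.

**COROLLARY 2.6**

Assume (1)–(3). Let $Z$ be a separable metric space, and let $f$ be Lipschitzian in each variable, uniformly in the other. Let $\mu,\mu_1,\mu_2,\dots$ have finite first moments and satisfy $W_1(\mu,\mu_n)\le2^{-n}$. Then, for every $\varepsilon>0$ and almost every $c\in\mathbb R^m$,
$$d_H(\psi(\mu,c),\psi(\mu_n,c))=O(2^{-n}n^{m+\varepsilon}).$$

*Proof*

By theorem 2.2, the series $\sum_n2^nn^{-m-\varepsilon}d_H(\psi(\mu,c),\psi(\mu_n,c))$ has a finite integral over every ball. It therefore converges almost everywhere. $\square$

## 3. Necessity of the logarithmic factors

In this section $m\ge2$, $B=C=[0,1]^m$, $g=0$, $Z=[-1,1]^{3m+4}$ and
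$$f(x,z)=z_0\max\{\ell_1(x),\ell_2(x),\ell_3(x)\}.$$
The components of $z$ other than $z_0$ are the coefficients of the affine functions $\ell_i$. This model satisfies all hypotheses of theorem 2.2, including the Lipschitz conditions.

**THEOREM 3.1**

There are $\kappa>0$ and finitely supported measures $\mu_J,\nu_J$ such that $0<w_J=W_1(\mu_J,\nu_J)\to0$ as $J\to\infty$ and
$$\int_{\|c\|\le1}d_H(\psi(\mu_J,c),\psi(\nu_J,c))\,dc\ge\kappa\,w_J\log^{\lfloor m/2\rfloor}(1/w_J).$$

The construction uses $p=\lfloor m/2\rfloor$ pairs of variables. In each pair, the first variable moves a kink past $J$ dyadically separated positions of the second, which switches at each passage. Each switch moves the first variable of the next pair by one grid step.

Fix an integer $J\ge8$ and define
$$U=\{0\}\cup\{4^{-2},\dots,4^{-J-1}\},\qquad n_j=(4^{J+1}J)^{p-j}\quad(0\le j\le p).$$
With $h(\tau)=\operatorname{dist}(\tau,\mathbb Z)$, put
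$$T(\tau,w)=\tfrac12\big(h(\tau-w)-2h(\tau-2w)+h(\tau-3w)\big).$$
This function has period $1$ in each variable. It satisfies $|T|\le1/2$ and has Lipschitz constant $4$ in $w$. For $0<w\le1/16$ and $0\le\tau<1$, its positive part is $(w-|\tau-2w|)_+$.

The intervals $(w,3w)$, $w\in U\setminus\{0\}$, are disjoint. Hence
$$\gamma(\tau)=\max_{w\in U\setminus\{0\}}T(\tau,w)_+/w$$
rises from $0$ to $1$ and returns to $0$ exactly $J$ times in each period. On the grid $4^{-J-1}\mathbb Z$, its values lie in $4^{-J}\mathbb Z$, and its variation along this grid is $2J$ per period. Let
$$\mathscr B=\{\beta\in(0,1):\operatorname{dist}(\beta,4^{-J}\mathbb Z)\ge4^{-J-1}\}.$$
This set occupies half of every subinterval of $[0,1]$ with endpoints in $4^{-J}\mathbb Z$.

Put $\Xi_n(t)=n^{-1}\sum_{k=0}^n(t-k/n)_+$. For $1\le j\le p$ and $t,u\in[0,1]$, define
$$\Phi_j(u,t)=\Xi_n(t)-\frac1n\sum_{i=0}^{n-1}\min\{t,4^{J+1}(nu-i)_+\},\qquad n=n_{j-1},$$
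$$\Psi_j(t,u)=\Xi_n\Big(u-\frac1{2n}\Big)+\frac{12\operatorname{dist}(nu,U+\mathbb Z)-T(Jnt,nu)}{Jn^2},\qquad n=n_j.$$
Let $\theta=4^{-2J-2}/(Jn_0)$. Both functions have Lipschitz constant at most $1/\theta$ in their first argument. We say that a function on $[0,1]$ has a *sharp minimum* at $\bar y$ if at every $y$ it exceeds its value at $\bar y$ by at least $\theta|y-\bar y|$.

**LEMMA 3.2**

(i) Let $n=n_{j-1}$ and $nu=i+w$, with an integer $0\le i<n$ and $w\in U$. Put $b=1$ if $w>0$, and $b=0$ otherwise. Let $c=(i-k-\vartheta)/n$, with $\vartheta\in[1/4,3/4]$ and an integer $0\le k\le n-b$. Then $t\mapsto\Phi_j(u,t)+ct$ has a sharp minimum at $(k+b)/n$.

(ii) Let $n=n_j$, and let $t\in[0,1]$ be a multiple of $1/n_{j-1}$. Let $c=-i/n+\beta/(Jn)$, with an integer $0\le i<n$ and $\beta\in\mathscr B$. Then $u\mapsto\Psi_j(t,u)+cu$ has a sharp minimum at $(i+\bar w)/n$ for some $\bar w\in U$. Moreover, $\bar w>0$ if and only if $\gamma(Jnt)>\beta$.

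*Proof*

In (i), the function equals $\Xi_n(t)-t(k+b+\vartheta)/n$. It is convex. Its slope is at most $-1/(4n)$ to the left of $(k+b)/n$, and at least $1/(4n)$ to the right.

In (ii), put $\tau=Jnt\in4^{-J-1}\mathbb Z$ and $w=nu-i$. Up to an additive constant, the function equals $\chi(w)/(Jn^2)$, where
$$\chi(w)=\beta w-T(\tau,w)+12\operatorname{dist}(w,U+\mathbb Z)+J\xi(w).$$
On the admissible range of $w$, the function $\xi$ vanishes for $|w|\le1/2$ and satisfies $\xi(w)\ge(|w|-1/2)_+$.

On $U$ we have $\chi(w)=\beta w-T(\tau,w)$, and $T(\tau,w)$ is positive for at most one $w\in U$. Let $\bar w$ be that point if $\gamma(\tau)>\beta$, and let $\bar w=0$ otherwise. Then $\chi(\bar w)\le0$. By the choice of $\mathscr B$, the value of $\chi$ at every other point of $U$ exceeds $\chi(\bar w)$ by at least $4^{-2J-2}$.

If $|w|\le1/4$ and $w'$ is a nearest point of $U$, then $\chi(w)\ge\chi(w')+7|w-w'|$. If $1/4\le|w|\le3/4$, then $\chi(w)\ge-3/4-1/2+9/4=1$. If $|w|\ge3/4$, then $\chi(w)\ge-|w|-1/2+J|w|/3\ge|w|$. In all cases,
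$$\chi(w)-\chi(\bar w)\ge4^{-2J-2}|w-\bar w|,$$
which proves the assertion. $\square$

*Proof of theorem 3.1*

For odd $m$, we let the last variable enter only through its linear cost. So assume $m=2p$.

Call $\pm\max\{\ell_1,\ell_2,\ell_3\}$ an *atom* if all coefficients lie in $[-1,1]$. The *weight* of a finite nonnegative combination of atoms is the sum of its multipliers. A combination of weight at most $M$, divided by $M$, is an expectation of $f$; any unused mass is placed at $z=0$. Dividing an objective by $M$ also divides its cost vector by $M$. It therefore suffices to work with costs in $[-2,2]^m$ and with weight at most a constant $M\ge2\sqrt m$ independent of $J$.

In a first step we build the objective. Let $\rho=\theta^2/2$, and write
$$(y_1,\dots,y_m)=(t_1,u_1,\dots,t_p,u_p),\qquad(\Lambda_1,\dots,\Lambda_m)=(\Phi_1,\Psi_1,\dots,\Phi_p,\Psi_p).$$
Put $y_0=0$ and $x_i=\rho^{i-1}y_i$. On $B'=\prod_i[0,\rho^{i-1}]$, define
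$$F(x)=\sum_{i=1}^m\rho^{i-1}\Lambda_i(y_{i-1},y_i).$$

Each summand is a combination of atoms whose weight is bounded by an absolute constant. Indeed, $\Xi_n$ has $n+1$ terms with multiplier $1/n$. The sum in $\Phi_j$ has $n$ terms with multiplier $1/n$, and
$$\min\{a,a'_+\}=a+a'_+-\max\{a,a',0\}.$$
Expanding at the kinks, the fraction in $\Psi_j$ is a sum of $O(Jn)$ terms $\pm(at+a'u+a'')_+$ with multipliers $O(1/(Jn))$. Here $a'=O(1)$ and $a,a''=O(J)$. Passing to the variables $x$ leaves the coefficient of the second argument of $\Lambda_i$ unchanged. For $i\ge2$ it multiplies all other coefficients by at most $\rho$, which makes them bounded. For $i=1$, only $\Xi_{n_0}$ occurs.

We extend $F$ to $C$ by this combination of atoms and add $K\sum_i(x_i-\rho^{i-1})_+$. For a sufficiently large $K$, independent of $J$, this confines all minimizers considered below to $B'$.

In a second step we solve the program for the following costs:
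$$c_1=-\frac{k_1+1/2}{n_0},\qquad c_{2j}=-\frac{i_j}{n_j}+\frac{\beta_j}{Jn_j}\quad(j\le p),\qquad c_{2j+1}=\frac{i_j-k_{j+1}-\vartheta_j}{n_j}\quad(j<p).\tag{3.1}$$
The integers satisfy $0\le k_1\le n_0$ and $0\le i_j,k_{j+1}<n_j$, while $\beta_j\in\mathscr B$ and $\vartheta_j\in[1/4,3/4]$. Different parameters give different cost vectors.

Starting from $\bar y_0=0$, let $\bar y_i$ be the sharp minimizer of $\Lambda_i(\bar y_{i-1},\cdot)+c_i\,\cdot$ given by lemma 3.2. Let $\bar x$ be the corresponding point of $B'$. For $x\in B'$,
$$\begin{aligned}F(x)+c^{\rm T}x-F(\bar x)-c^{\rm T}\bar x&\ge\sum_i\rho^{i-1}\big(\theta|y_i-\bar y_i|-\theta^{-1}|y_{i-1}-\bar y_{i-1}|\big)\\&\ge\frac\theta2\sum_i|x_i-\bar x_i|.\end{aligned}\tag{3.2}$$

Put $a=\rho^{m-1}4^{-J-1}$ and $\varepsilon=\theta a/4$. We take $\mu_J$ and $\nu_J$ to represent, respectively,
$$F+\frac\theta4\big((x_m)_+-(x_m)_+\big)\qquad\text{and}\qquad F+\frac\theta4\big((x_m)_+-(x_m-a)_+\big).$$
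They differ by the shift of one atom, so $W_1(\mu_J,\nu_J)\le\varepsilon$. By (3.2), $\bar x$ solves both programs for every cost in (3.1). Before division by $M$, the difference $v(c)$ of the optimal values is therefore $\varepsilon$ if $\bar u_p>0$, and $0$ otherwise.

In the last step we count the changes of $v$. Fix $c_2,\dots,c_m$, and replace $k_1$ by $k_1+1$, where $k_1<n_0$. Suppose that under this change $\bar t_j$ takes the two values $k_j/n_{j-1}$ and $(k_j+1)/n_{j-1}$, in either order. This is true for $j=1$.

If $\beta_j$ lies between the corresponding values of $\gamma(Jn_j\bar t_j)$, then exactly one of the two points $\bar w$ in lemma 3.2(ii) is positive. For $j<p$, part (i) shows that $\bar t_{j+1}$ then takes the two values $k_{j+1}/n_j$ and $(k_{j+1}+1)/n_j$. If the condition on $\beta_j$ holds for all $j$, then $v$ changes by $\varepsilon$.

For fixed $i_j$, the measure of the values $c_{2j}$ that satisfy this condition, summed over $k_j$, is
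$$\frac1{Jn_j}\cdot\frac12\cdot2J\cdot Jn_j=J,$$
since $Jn_jt_j$ runs through $Jn_j$ periods of $\gamma$. For fixed $k_{j+1}$, the measure of the values $c_{2j+1}$, summed over $i_j$, is $1/2$. Since $n_p=1$, Fubini's theorem yields
$$\int_{[-2,2]^m}|\partial_{c_1}v(c)|\,dc\ge2^{1-p}J^p\varepsilon.$$

Almost everywhere, $\nabla v$ is the difference of the two solutions. Furthermore, $\varepsilon\to0$ and $\log(1/\varepsilon)\le KJ$. After rescaling the costs by $1/M$, the integral in the theorem is thus at least $\kappa\varepsilon\log^p(1/\varepsilon)$. In particular, $w_J>0$. Since $w_J\le\varepsilon$ and $w\log^p(1/w)$ is increasing near $0$, the assertion follows for all large $J$. $\square$

*Remark 3.3*

For $m=2$, theorems 2.2 and 3.1 identify $w\log(1/w)$ as the exact worst-case rate. For $m\ge3$, they place the best power of the logarithm between $\lfloor m/2\rfloor$ and $m-1$.

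Flatness of the pieces is used in (2.3), where the slice problems must not depend on $\lambda$. We do not know whether a similar estimate holds for nonconvex integrands with curved semialgebraic pieces.

## Appendix

We record the two auxiliary facts used in theorem 2.2. As before, $u^\delta(x)$ is the mean of $u$ over the ball of radius $\delta^2$ about $x$.

**LEMMA A.1**

Let $u:\mathbb R^m\to\mathbb R$ have complexity $N$. With a constant $K$ depending only on $m$ and $N$, the following hold.

(i) If $|u|\le a$, then $u^\delta$ has ramp variation at most $Ka$.

(ii) If $u$ has Lipschitz constant $a$, then $u^\delta\in C^1$, and $\nabla u^\delta$ has ramp variation at most $Ka$.

*Proof*

The inequalities defining the pieces give at most $N^2$ hyperplanes. On each open cell of their arrangement, $u$ and its partial derivatives are polynomials. In case (ii), $\nabla u^\delta=(\nabla u)^\delta$ is continuous. It therefore suffices to bound the ramp variation of $q^\delta$, where $|q|\le1$ off the hyperplanes and $q$ is a polynomial of degree at most $N$ on each cell.

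We first find a measure $\mathfrak n$ on half-spaces, of mass at most $K$, such that
$$|q(x)-q(x')|\le\int|1_H(x)-1_H(x')|\,\mathfrak n(dH)\tag{A.1}$$
for all $x,x'$ off the hyperplanes. To handle points in different cells, we give mass $2$ to one side of each hyperplane.

Consider next a single cell $P$. A polynomial bounded on $P$ is invariant along the recession directions of $P$. It therefore factors through the orthogonal projection along their span, and the projection of $P$ is bounded. If that projection is a point, $q$ is constant on $P$.

Otherwise, John's ellipsoid theorem gives an affine map $A:\mathbb R^m\to\mathbb R^j$ such that $q=\tilde q\circ A$ on $P$, and the closure of $A(P)$ lies between the balls of radii $1$ and $m$ about $0$. The polynomial $\tilde q$ is bounded by $1$ on the smaller ball. By equivalence of norms on polynomials of bounded degree, its gradient is bounded by $K$ on the larger ball. Thus, for $x,x'\in P$,
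$$|q(x)-q(x')|\le K\sum_{i=1}^j\int_{-m}^m\big|1_{\{A_i>t\}}(x)-1_{\{A_i>t\}}(x')\big|\,dt.$$
Adding these contributions over the cells proves (A.1).

Now apply (A.1) to $x+y$ and $x'+y$, and average over $\|y\|\le\delta^2$. For a fixed half-space $H$, the difference $1_H(x+y)-1_H(x'+y)$ does not change sign as $y$ varies. Consequently,
$$|q^\delta(x)-q^\delta(x')|\le\int|(1_H)^\delta(x)-(1_H)^\delta(x')|\,\mathfrak n(dH).$$
The function $(1_H)^\delta$ depends only on the coordinate normal to $H$. It varies only in a slab of width $2\delta^2$, with slope at most $K\delta^{-2}$. Its increments are therefore at most $K$ times those of the ramp rising across that slab. $\square$

**LEMMA A.2**

Let $\phi:\mathbb R^m\to\mathbb R$ be concave with Lipschitz constant $a$, and let $e$ be a unit vector. Then
$$\int_{\|c\|\le R}\Big|\partial_e\phi(c)-\frac{\phi(c+\delta e)-\phi(c)}\delta\Big|\,dc\le K(m,R)\,a\,\delta.$$

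*Proof*

By concavity, the integrand is at most $\partial_e\phi(c)-\partial_e\phi(c+\delta e)$ almost everywhere. The integral of this difference over any segment parallel to $e$ is at most $2a\delta$. Fubini's theorem completes the proof. $\square$
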